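\documentclass[aps, prx, reprint, 10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Query Exponents of Pauli Channel Learning with Constant Memory and Few Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pauli channels are a standard model of noise in quantum processors. A recent protocol (arXiv:2509.07702) estimates all eigenvalues of an $n$-qubit Pauli channel to error $\eps$ with constant quantum memory and polynomially many measurements. It leaves the number of channel queries required for this task between roughly $2^{n/3}$ and $4^n$. We determine the exponent for every constant number of ancilla qubits. Fix $\eps\le 1/10$ and $\nu<1$, and allow $M$ measurements, where $M$ lies between a sufficiently large polynomial in $n$ and $2^{\nu n}$. The optimal number of queries is then $8^{n+o(n)}/M$ with one ancilla, and $4^{n+o(n)}$ with any constant number $k\ge2$ of ancillas. Thus the second qubit saves an exponential factor, and constantly many further qubits do not. For $2^{-n/2}\le\eps\le1/10$, our two-ancilla protocol makes $O(n^2/\eps^2)$ measurements and $O(4^nn^2\log(n/\eps)/\eps^2)$ queries, which is within a factor $O(n^2\log(n/\eps))$ of the minimum for these resources. The lower bounds allow arbitrary quantum processing between queries and arbitrary adaptivity between measurements.
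\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Quantum memory can change the cost of learning a physical process by an exponential factor. Noise characterization provides a basic example. The eigenvalues of an $n$-qubit Pauli channel, which are the target of many benchmarking methods~\cite{FW20}, can all be estimated to error $\eps$ from $O(n/\eps^2)$ measurements when $n$ ancilla qubits are available~\cite{CZSJ22}. Without ancillas, $O(n2^n/\eps^2)$ single-query measurements suffice~\cite{CZSJ22}, and $\Omega(2^n/\eps^2)$ measurements are necessary~\cite{COZHJ24,CG25}.

Concatenated protocols, which query the channel many times before each measurement, can make use of much smaller memories. Chen and Gong~\cite{CG25} obtained $\tilde O(n^2/\eps^2)$ measurements with a memory logarithmic in $n$. Wang, Xiao, Li, Wu, and Chen~\cite{WXLWC25} reduced the memory to a constant with a weakly-driven quantum walk, in which each query rotates a pointer qubit by a small angle. Their protocol keeps a pointer and three recorder qubits between queries. It spends $O(n\log^2n/\eps^4)$ queries on each eigenvalue tested, and up to $4^n-1$ eigenvalues are tested per measurement. Multiplying the stated bounds gives $\tilde O(4^nn^3/\eps^6)$ queries in total. The lower bound of Ref.~\cite{CG25} for $k$ ancillas is only $\Omega(2^{(n-k)/3})$ queries. Since the query count governs both the running time and the time for which the memory must survive, Ref.~\cite{WXLWC25} proposes studying the tradeoff among these resources. How many queries does constant memory cost, and does the value of the constant matter?

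In this work, we answer both questions at the level of the exponent. At fixed precision $\eps\le1/10$ and with a sufficiently large polynomial number of measurements, the cost is $8^{n+o(n)}$ queries for one ancilla and $4^{n+o(n)}$ for any larger constant number. Additional measurements reduce the first cost in inverse proportion. They leave the exponent of the second unchanged until their number approaches $2^n$. For $\eps\ge2^{-n/2}$, our two-ancilla protocol also improves directly on Ref.~\cite{WXLWC25}: it keeps two qubits instead of four, makes no more measurements, and lowers the query bound to $O(4^nn^2\log(n/\eps)/\eps^2)$.

The difference between one qubit and two has a simple origin. With two qubits, the pointer can be reset while a record of earlier tests is kept elsewhere. A single qubit must be pointer and recorder at once, so any sensitivity to a new query erodes what it already stores. We quantify this by a telescoping inequality, which holds because a qubit observable has only two eigenvalues. To match the resulting bound, we let up to $2^n-1$ commuting Pauli operators drive the same walk at once. We suppress the interference of small eigenvalues by using concatenation to raise them to a high power.

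Several ingredients come from earlier work. Detecting a bias through small rotations of a qubit goes back to Aaronson and Drucker~\cite{AD11}. Quantum oracle sketching~\cite{Zhao26} treats accumulated sample-driven rotations as a unitary oracle, as we do in the two-ancilla protocol. The reduction to online learning and the nested overwriting of recorders are from Refs.~\cite{CG25,WXLWC25}. Our one-qubit walk realizes a Gaussian version of the norm sketch of Alon, Matias, and Szegedy~\cite{AMS99}, and powering correlations before aggregating them is an idea used by Valiant~\cite{Val15}. Our lower bounds are related in spirit to memory--sample tradeoffs for parity learning and correlation detection~\cite{Raz19,DS18,Ham27}, which concern streams of classical samples and much larger memories.

\section{Problem Setting, Resources, and Main Results}
\label{sec:problem}

We label the Hermitian $n$-qubit Pauli operators $P_a$ by $a\in\mathbb F_2^{2n}$, with $P_0=I$, and define the characters $\chi_a(x)=\pm1$ by $P_xP_aP_x=\chi_a(x)P_a$. A Pauli channel with error distribution $p$ and its eigenvalues are given by
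\begin{equation}
\Lambda(\rho)=\sum_xp(x)P_x\rho P_x,\qquad \lambda_a=\E_{x\sim p}\chi_a(x).
\end{equation}
The task is to output estimates with $\max_a|\hat\lambda_a-\lambda_a|\le\eps$, with probability at least $2/3$ for every $\Lambda$. Throughout, $n\ge2$, $0<\eps\le1/10$, and $\log$ has base two.

We use the concatenated model of Ref.~\cite{CG25}, which provides the following resources.
\begin{enumerate}
\item \textbf{Quantum memory:} There are $n$ working qubits, on which $\Lambda$ acts, and $k$ noiseless ancilla qubits.
\item \textbf{Concatenated queries:} A \emph{round} prepares a state of the $n+k$ qubits and applies a sequence of queries $\Lambda\otimes\mathrm{id}$, separated by arbitrary known channels on the $n+k$ qubits. These channels may be irreversible. Their environments are discarded and do not count as memory.
\item \textbf{Measurement:} Each round ends with one finite-outcome POVM on all $n+k$ qubits. No quantum state passes to the next round.
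\item \textbf{Classical control:} The circuit of a round may depend on earlier outcomes and on a random seed drawn in advance. Classical computation and gate counts are not charged.
\end{enumerate}
Let $Q_k(M)$ be the least $Q$ such that some protocol with $k$ ancillas solves the task, always using at most $M$ measurements and at most $Q$ queries in total. Our protocols choose later rounds according to earlier outcomes, as does the online-learning loop of Ref.~\cite{CG25}.

\begin{theorem}[Two ancillas]
\label{thm:two}
If $\eps\ge2^{-n/2}$, the task can be solved with two ancillas, $O(n^2/\eps^2)$ measurements, and
\begin{equation}
O\!\left(4^n n^2\log(n/\eps)/\eps^2\right)
\end{equation}
queries in total.
\end{theorem}

\begin{theorem}[One ancilla]
\label{thm:one}
There is an absolute constant $c$ such that, whenever $(n/\eps)^c\le M\le2^n$,
\begin{equation}
Q_1(M)\le \eps^{-cn/\log n}\;8^n/M .
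\end{equation}
\end{theorem}

\begin{theorem}[Lower bounds]
\label{thm:lower}
(a) If $M\le2^n/(216\eps)$, then
\begin{equation}
Q_1(M)\ge\frac{8^n}{(648\eps)^2M}.
\end{equation}
(b) For all $k$ and $M$,
\begin{equation}
Q_k(M)+2^nM\ge\frac{4^n}{36000\cdot8^k\eps^2}.
\end{equation}
\end{theorem}

We take $c$ large enough that $(n/\eps)^c$ also exceeds the measurement count in Theorem~\ref{thm:two}. The three theorems then combine as follows.

\begin{corollary}
\label{cor:main}
Fix $\nu<1$. If $\eps=n^{-o(1)}$ and $(n/\eps)^c\le M\le2^{\nu n}$, then
\begin{equation}
Q_k(M)=
\begin{cases}
8^{\,n+o(n)}/M, & k=1,\\
4^{\,n+o(n)}, & 2\le k=o(n).
\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
The prefactor in Theorem~\ref{thm:one} is $2^{o(n)}$. For large $n$, the hypotheses of Theorems~\ref{thm:two} and~\ref{thm:lower}(a) hold, and $2^nM$ is at most half the right-hand side in Theorem~\ref{thm:lower}(b).
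\end{proof}

The restriction $\nu<1$ cannot be relaxed to any $\nu>1$, because $O(n2^n/\eps^2)$ single-query measurements solve the task without ancillas~\cite{CZSJ22}.

\section{Design Principles and Algorithmic Components}
\label{sec:components}

\subsection{Refining a Hypothesis in a Single Pass}

Both protocols maintain a classical hypothesis $q$ for the error distribution. We write
\begin{equation}
\mu_a=\E_{x\sim q}\chi_a(x),\qquad \delta_a=\lambda_a-\mu_a .
\end{equation}
The hypothesis is improved by multiplicative weights~\cite{AHK12}. It never has to be accurate on all labels at once. We split the nonzero labels into blocks and record the estimates for a block as soon as the hypothesis is accurate there. Each update therefore requires a search of only one block.

\begin{definition}[Finder]
A $\gamma$-finder takes a block $J$ and a hypothesis $q$. It either accepts $J$ or returns a pair $(a,s)\in J\times\{\pm1\}$. Acceptance is correct if $|\delta_a|\le\eps$ for all $a\in J$. A returned pair is correct if $s\delta_a\ge\gamma$.
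\end{definition}

\begin{algorithm}[H]
\caption{Single-Pass Estimation}
\label{alg:pass}
\begin{algorithmic}[1]
\Require At most $B$ blocks; a $\gamma$-finder.
\Ensure Estimates $\hat\lambda_a$.
\State $q\gets$ uniform distribution; $\hat\lambda_0\gets1$.
\For{each block $J$}
\While{the finder on $(J,q)$ returns a pair $(a,s)$}
\State $q(x)\gets q(x)e^{\gamma s\chi_a(x)}$; normalize $q$.
\EndWhile
\State $\hat\lambda_a\gets\mu_a$ for all $a\in J$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:pass}
Let $D=\lceil3n/\gamma^2\rceil$. If the finder answers correctly, Algorithm~\ref{alg:pass} ends within $B+D$ calls, and all its estimates have error at most $\eps$.
\end{lemma}

\begin{proof}
The relative entropy $\KL(p\|q)$, in nats, is nonnegative and initially at most $2n\ln2$. By Hoeffding's lemma, an update decreases it by
\begin{equation}
\gamma s\lambda_a-\ln\E_qe^{\gamma s\chi_a}\ge\gamma s\delta_a-\gamma^2/2\ge\gamma^2/2 .
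\end{equation}
Hence there are at most $D$ updates. Every other call accepts a block, and the values recorded for that block have error at most $\eps$.
\end{proof}

We abort if the algorithm has not ended after $B+D$ calls. Each of our finders makes at most $2n+2$ statistical decisions per call. By a union bound, the protocol succeeds with probability at least $2/3$ if every decision errs with probability at most
\begin{equation}
\alpha=\frac1{3(2n+2)(B+D)}.
\label{eq:alpha}
\end{equation}
Both finders repeatedly halve a set of $K$ candidates. There are at most $\lceil\log K\rceil$ halvings, and the parts formed in the $\ell$th have size at most
\begin{equation}
\lceil K2^{-\ell}\rceil\le3K2^{-\ell}.
\label{eq:halving}
\end{equation}

\subsection{Threshold Walks and a Four-Level Recorder}

Interleaving weakly-driven walks with fixed rotations turns their periodic response into a sharp threshold. The following statement is proved in Appendix~\ref{app:threshold}.

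\begin{lemma}[Threshold walk]
\label{lem:threshold}
Let $0<\tau_-<\tau_+\le1$, $\Delta=\tau_+-\tau_-$, and $0<\beta\le1/2$. For every pair $(a,s)$ there is a measurement-free procedure with $O(\beta^{-1}\Delta^{-2}\log^2(1/\beta))$ queries that acts on the working qubits and one pointer qubit. Starting from $\ket0$, it leaves the pointer with a population of $\ket1$ that is at least $1-\beta$ if $s\delta_a\ge\tau_+$, and at most $\beta$ if $s\delta_a\le\tau_-$. All its operations involving the pointer are unitary.
\end{lemma}

Once a test has failed, or a deviation has been recorded, the state of the pointer is irrelevant. Each of these two situations therefore needs a single level rather than a separate qubit. We use the four basis states $\ket0,\ket1,\ket{\mathrm{idle}},\ket{\mathrm{fired}}$ of two ancillas, with the first two serving as the pointer.

\begin{lemma}[Recorder]
\label{lem:recorder}
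Let $S$ be a set of pairs $(a,s)$, let $\tau_\pm,\Delta$ be as above, and let $2^{-O(n)}\le\alpha\le1/2$. There is a two-ancilla round with $O(|S|n^2\Delta^{-2}\log(1/\alpha))$ queries whose outcome is ``fired'' with probability at least $1-\alpha$ if $\max_Ss\delta_a\ge\tau_+$, and at most $\alpha$ if $\max_Ss\delta_a\le\tau_-$.
\end{lemma}

\begin{proof}
Any map $f$ of the four levels to themselves is implemented by the channel with Kraus operators $\ket{f(j)}\!\bra j$. Put $R=\lceil\log(1/\alpha)\rceil$, and let $m$ be the least positive integer with $(2m)^{-m}\le\alpha/(2\cdot4^nR)$. Then $m\log(2m)=O(n)$. A \emph{trial} for $(a,s)$ consists of three steps, in which levels not mentioned are left fixed.
\begin{enumerate}
\item Map every level other than $\ket{\mathrm{fired}}$ to $\ket0$.
\item Repeat $m$ times: run the threshold walk with $\beta=1/(2m)$, extended by the identity outside the pointer space, and then apply the map $1\mapsto0$, $0\mapsto\mathrm{idle}$.
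\item Apply the map $0\mapsto\mathrm{fired}$.
\end{enumerate}
The level $\ket{\mathrm{fired}}$ is absorbing. From any other level, a trial fires with probability at least $(1-\beta)^m\ge1/2$ if $s\delta_a\ge\tau_+$, and at most $\beta^m$ if $s\delta_a\le\tau_-$.

Start in $\ket0$, run $R$ trials for every pair in $S$, and measure the memory. The two error probabilities are at most $2^{-R}\le\alpha$ and $|S|R\beta^m\le\alpha$, since $|S|\le2\cdot4^n$. A trial uses $O(m^2\log^2(2m)/\Delta^2)=O(n^2/\Delta^2)$ queries.
\end{proof}

\subsection{A Collectively Driven Walk on One Qubit}

With one ancilla there is no spare level, so we aggregate many deviations in a single rotation angle. Fix an integer $r\ge1$ and, for a set $S$ of nonzero labels, define
\begin{equation}
v_a=(\delta_a/2)^r,\qquad \|v_S\|^2=\sum_{a\in S}v_a^2 .
\end{equation}
The nonzero labels can be partitioned into $2^n+1$ \emph{classes}, each consisting of $2^n-1$ mutually commuting Pauli operators~\cite{BBRV02}. In Algorithm~\ref{alg:norm}, all labels of $S$ in one class drive the pointer together. Its random choices belong to the seed and occupy no quantum memory.

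\begin{algorithm}[H]
\caption{Collectively Driven Walk}
\label{alg:norm}
\begin{algorithmic}[1]
\Require Set $S$; hypothesis $q$; scale $w>0$; integers $r,N$.
\Ensure One bit.
\State Draw independent standard Gaussians $g_a$, $a\in S$.
\State Prepare the pointer in $\ket0$.
\For{each class $C$ meeting $S$, and each of $N$ steps}
\State Prepare $\ket\psi$ with $P_a\ket\psi=e_a\ket\psi$ for all $a\in C$.
\State $z\gets1$.
\For{each of $r$ fair coins}
\State On heads, query $\Lambda$.
\State On tails, apply $P_y$ with $y\sim q$, and set $z\gets-z$.
\EndFor
\State Apply $\exp\bigl(-\frac{iz}{2Nw}\sum_{a\in S\cap C}g_ae_aP_a\otimes Y\bigr)$.
\EndFor
\State Measure the pointer in the computational basis.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:norm}
Let $F(u)=(1-e^{-u^2/2})/2$. If $S$ meets at most $G$ classes, Algorithm~\ref{alg:norm} uses at most $rGN$ queries, and
\begin{equation}
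\left|\Pr[\text{outcome }1]-F\!\left(\frac{\|v_S\|}w\right)\right|\le\frac1w\sqrt{\frac{|S|}N}.
\label{eq:norm}
\end{equation}
\end{lemma}

\begin{proof}
Regard each query as applying an independent Pauli error drawn from $p$. Let $x$ be the sum of the $r$ error labels in one step. The state $P_x\ket\psi$ has eigenvalue $e_a\chi_a(x)$ under $P_a$. The step therefore rotates the pointer about the $Y$ axis by the angle $(Nw)^{-1}\sum_{a\in S\cap C}g_az\chi_a(x)$. Independence of the $r$ factors gives
\begin{equation}
\E[z\chi_a(x)]=\bigl(\tfrac12\lambda_a-\tfrac12\mu_a\bigr)^r=v_a .
\end{equation}
Let $\bar v_a$ be the average of $z\chi_a(x)$ over the $N$ steps for the class of $a$. Then $\E\|\bar v_S-v_S\|^2\le|S|/N$, and $\bar v$ is independent of $g$.

The rotations commute, and their total angle is $\Theta=w^{-1}\sum_{a\in S}g_a\bar v_a$. Given $\bar v$, this is a centered Gaussian of variance $\|\bar v_S\|^2/w^2$. Consequently,
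\begin{equation}
\Pr[\text{outcome }1]=\tfrac12(1-\E\cos\Theta)=\E F(\|\bar v_S\|/w).
\end{equation}
Since $F$ is $1$-Lipschitz, Eq.~\eqref{eq:norm} follows from the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\section{Algorithms and Performance Analysis}
\label{sec:algorithms}

\subsection{Learning with Two Ancillas}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $\gamma=\eps/2$ and $B=D=\lceil12n/\eps^2\rceil$, and use blocks of size at most $\lceil4^n/D\rceil$. Equation~\eqref{eq:alpha} gives $\log(1/\alpha)=O(\log(n/\eps))=O(n)$. Define
\begin{equation}
\tau_\ell=\frac\eps2+\frac\eps{2(\ell+1)},\qquad
\tau_\ell-\tau_{\ell+1}\ge\frac\eps{2(\ell+2)^2}.
\end{equation}
A \emph{level-$\ell$ test} is the round of Lemma~\ref{lem:recorder} with $\tau_+=\tau_\ell$ and $\tau_-=\tau_{\ell+1}$. Except with probability $\alpha$, firing implies $\max_Ss\delta_a>\tau_{\ell+1}$, and not firing implies $\max_Ss\delta_a<\tau_\ell$. These implications need no promise on the deviations.

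The finder first tests $S=J\times\{\pm1\}$ at level $0$. If the test does not fire, it accepts, which is correct because $\tau_0=\eps$. Otherwise it halves $S$ repeatedly, maintaining $\max_Ss\delta_a\ge\tau_\ell$ before the $\ell$th halving. In that halving it tests the first half at level $\ell$. It keeps the first half if the test fires, and the second half otherwise. In either case the retained half has maximum at least $\tau_{\ell+1}$. After at most $2n+1$ halvings, one pair remains, and it satisfies $s\delta_a>\eps/2$.

By Lemma~\ref{lem:pass}, there are at most $2D(2n+2)=O(n^2/\eps^2)$ measurements. By Eq.~\eqref{eq:halving}, the number of queries in one call is of order at most
\begin{equation}
\frac{|J|\,n^2\log(n/\eps)}{\eps^2}\sum_{\ell\ge0}\frac{(\ell+2)^4}{2^\ell},
\end{equation}
and the series converges. The block sizes, summed over all calls, total at most $2D\lceil4^n/D\rceil\le2(4^n+D)$. This is $O(4^n)$ because $\eps\ge2^{-n/2}$.
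\end{proof}

\subsection{Learning with One Ancilla}

A binary search on $\|v_S\|$ can lose a factor of about $2^n$ before it isolates one label. Taking an $r$th root with $r\approx n/\log n$ reduces this loss to a polynomial, which Algorithm~\ref{alg:pass} can absorb.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Set
\begin{equation}
r=\Bigl\lceil\frac n{\log n}\Bigr\rceil,\quad
\gamma=\frac\eps{n^2},\quad
h=\frac1{8n},\quad
w_0=\Bigl(\frac\eps2\Bigr)^r .
\end{equation}
Let $1\le B\le2^n$ be an integer to be chosen below. Form at most $B$ blocks, each a union of at most $G=\lceil(2^n+1)/B\rceil\le3\cdot2^n/B$ classes.

We first turn Lemma~\ref{lem:norm} into a \emph{comparison at scale $w$}. Since $F$ is increasing and $F'\ge1/4$ on $[7/8,1]$, we have $F(1)-F(1-h)\ge h/4$. With
\begin{equation}
N=\lceil256|S|/(hw)^2\rceil,
\label{eq:N}
\end{equation}
the error in Eq.~\eqref{eq:norm} is at most $h/16$. Run $O(n^2\log(1/\alpha))$ independent rounds. Report ``large'' if the frequency of outcome $1$ exceeds the midpoint of $F(1-h)$ and $F(1)$, and ``small'' otherwise. By Hoeffding's inequality, except with probability $\alpha$, ``large'' implies $\|v_S\|>(1-h)w$ and ``small'' implies $\|v_S\|<w$.

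The finder compares $S=J$ at scale $w_0$. On ``small'' it accepts. This is correct because $|v_a|<w_0$ means $|\delta_a|<\eps$. Otherwise it halves $S$ repeatedly, maintaining after $\ell$ halvings the bound
\begin{equation}
\|v_S\|\ge t_\ell:=(1-h)^{\ell+1}2^{-\ell/2}w_0 .
\end{equation}
In the $\ell$th halving it compares the first half at scale $t_{\ell-1}/\sqrt2$. On ``large'' it keeps that half, whose norm exceeds $t_\ell$. On ``small'' it keeps the second half, whose norm is at least $t_{\ell-1}/\sqrt2\ge t_\ell$.

There are at most $2n$ halvings, and $(1-h)^{2n+1}\ge1/2$. The remaining label thus has $|v_a|\ge2^{-n-1}w_0$, so
\begin{equation}
|\delta_a|\ge\eps\,2^{-(n+1)/r}\ge\eps/n^2=\gamma .
\end{equation}
The sign of $\delta_a$ is found, with error probability at most $\alpha$, from $O(\gamma^{-2}\log(1/\alpha))$ single-query rounds that prepare an eigenstate of $P_a$ and measure $P_a$. This completes the finder.

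By Lemma~\ref{lem:pass}, the number of measurements is at most
\begin{equation}
(B+D)\,O\bigl((n^3+\gamma^{-2})\log(1/\alpha)\bigr)\le B\,(n/\eps)^{c_0}
\end{equation}
for an absolute constant $c_0$. Here we used $D=O(n^5/\eps^2)$ and $\log(1/\alpha)=O(n+\log(1/\eps))$.

The scale in the $\ell$th halving is at least $2^{-\ell/2}w_0/2$. By Eq.~\eqref{eq:halving}, every comparison therefore has
\begin{equation}
|S|/w^2\le12|J|/w_0^2\le12\,G2^n/w_0^2 .
\end{equation}
By Eq.~\eqref{eq:N}, every round then uses at most
\begin{equation}
rGN=O\bigl(n^3(2/\eps)^{2r}\,8^n/B^2\bigr)
\label{eq:roundlength}
\end{equation}
queries. Given $(n/\eps)^{c_0}\le M\le2^n$, choose $B=\lfloor M/(n/\eps)^{c_0}\rfloor$. There are at most $M$ rounds, and Eq.~\eqref{eq:roundlength} is at most $\eps^{-O(n/\log n)}8^n/M^2$. This proves the theorem for a sufficiently large $c\ge c_0$.
\end{proof}

\section{Limits on Learning Pauli Channels}
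\label{sec:lower}

We use the hard instances of Refs.~\cite{CZSJ22,COZHJ24,CG25}. Let $\Lambda_0$ be the completely depolarizing channel. For $b\ne0$, let
\begin{equation}
\Lambda_b(\rho)=2^{-n}\bigl[\Tr(\rho)I+3\eps\Tr(P_b\rho)P_b\bigr],
\label{eq:spike}
\end{equation}
which has error distribution $4^{-n}(1+3\eps\chi_b(x))$. Write $\PP_b$ for the law of a protocol's transcript, including its seed, under $\Lambda_b$. A correct estimate has $\hat\lambda_b\le\eps$ under $\Lambda_0$ and $\hat\lambda_b\ge2\eps$ under $\Lambda_b$. Any successful protocol therefore satisfies
\begin{equation}
\TV(\PP_b,\PP_0)\ge1/3\qquad(b\ne0),
\label{eq:tv}
\end{equation}
where $\TV$ is the total variation distance.

For a fixed round with $T$ queries, let $\pi_b$ be the outcome distribution under $\Lambda_b$. Appendix~\ref{app:round} proves the following two estimates.

\begin{lemma}
\label{lem:qubit}
With one ancilla,
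\begin{equation}
\sum_{b\ne0}\TV(\pi_b,\pi_0)\le81\eps\sqrt{2^nT}+27\eps\,2^n .
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:general}
With $k$ ancillas,
\begin{equation}
\sum_{b\ne0}\KL(\pi_b\|\pi_0)\le72\eps^2\,8^k\,(T+2^n).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a successful protocol with at most $M$ rounds and $Q$ queries.

(a) Couple the runs under $\Lambda_b$ and $\Lambda_0$ by using the same seed and coupling their outcomes optimally for as long as the histories agree. This bounds $\TV(\PP_b,\PP_0)$ by the expectation under $\PP_0$ of the sum of the single-round distances $\TV(\pi_b,\pi_0)$. On every transcript, the round lengths obey $\sum_j\sqrt{T_j}\le\sqrt{MQ}$. Summing over $b$ and using Eq.~\eqref{eq:tv} and Lemma~\ref{lem:qubit} gives
\begin{equation}
\frac{4^n}4\le\frac{4^n-1}3\le81\eps\sqrt{2^nMQ}+27\eps\,2^nM .
\end{equation}
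The last term is at most $4^n/8$ by assumption. Hence $\sqrt{2^nMQ}\ge4^n/(648\eps)$, as claimed.

(b) Assign to each round the \emph{$b$-cost} $\KL(\pi_b\|\pi_0)$, which is determined by the preceding history. Let $\mathcal A_b$ be the set of transcripts whose total $b$-cost exceeds $1/50$. By Lemma~\ref{lem:general}, each transcript belongs to at most
\begin{equation}
3600\,\eps^2\,8^k(Q+2^nM)
\label{eq:multiplicity}
\end{equation}
of the sets $\mathcal A_b$.

Define $\tilde\PP_b$ by running the protocol on $\Lambda_b$ as long as the accumulated $b$-cost, including the current round, is at most $1/50$, and on $\Lambda_0$ afterwards. The chain rule gives $\KL(\tilde\PP_b\|\PP_0)\le1/50$. By Pinsker's inequality, $\TV(\tilde\PP_b,\PP_0)\le1/10$. The laws $\PP_b$ and $\tilde\PP_b$ agree outside $\mathcal A_b$, so
\begin{equation}
\tfrac13\le\TV(\PP_b,\PP_0)\le\tilde\PP_b(\mathcal A_b)+\tfrac1{10}\le\PP_0(\mathcal A_b)+\tfrac15 .
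\end{equation}
Thus $\sum_{b\ne0}\PP_0(\mathcal A_b)\ge\frac2{15}(4^n-1)\ge4^n/10$. This sum is also bounded above by Eq.~\eqref{eq:multiplicity}, which proves the claim.
\end{proof}

\section{Discussion and Outlook}
\label{sec:outlook}

Corollary~\ref{cor:main} also determines how long a single-qubit memory must survive. Some round must contain at least $Q_1(M)/M$ queries. In the regime of the corollary this is $8^{n+o(n)}/M^2$, and Eq.~\eqref{eq:roundlength} attains it. Two qubits relax the requirement in a further way. The recorder of Lemma~\ref{lem:recorder} is dephased after every threshold walk, so it needs phase coherence for only $\mathrm{poly}(n)/\eps^2$ consecutive queries. Only its populations must persist through an exponentially long round.

Three questions remain open. First, our one-ancilla bounds differ by a factor $\eps^{-O(n/\log n)}$, which is no longer subexponential when $\eps$ is inverse polynomial in $n$. Second, the factor $8^k$ in Theorem~\ref{thm:lower}(b) leaves the exponent undetermined when $k$ is proportional to $n$. Third, Lemma~\ref{lem:qubit} uses a memory of dimension two and Lemma~\ref{lem:recorder} uses dimension four. We do not know the exponent for a single qutrit.

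\appendix

\section{Construction of the Threshold Walk}
\label{app:threshold}

We use two published facts.

(i) \emph{Sign approximation}~\cite[Lemma~25]{GSLW19}. For $\kappa>0$ and $0<\zeta<1/2$, there is a real polynomial $f$ of degree $O(\kappa^{-1}\log(1/\zeta))$ such that $|f|\le1$ on $[-1,1]$ and $|f(u)-\operatorname{sgn}u|\le\zeta$ for $\kappa\le|u|\le1$.

(ii) \emph{Generalized quantum signal processing}~\cite[Corollary~5]{MW24}. Let $\mathcal P$ be a complex polynomial of degree $L$ with $|\mathcal P|\le1$ on the unit circle, and put $U_\phi=\operatorname{diag}(e^{i\phi},1)$. There are single-qubit unitaries $R_0,\dots,R_L$ such that, for all real $\phi$,
\begin{equation}
\bra0R_LU_\phi R_{L-1}\cdots U_\phi R_0\ket0=\mathcal P(e^{i\phi}).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Let $\tau=(\tau_++\tau_-)/2$ and $\phi=(s\delta_a-\tau)/2$, so that $|\phi|\le3/2<\pi/2$. One step of the walk prepares the working qubits in a $+1$ eigenstate of $P_a$, queries $\Lambda$, and applies
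\begin{equation}
\exp\Bigl(\frac i{2N}\bigl[s(P_a-\mu_aI)-\tau I\bigr]\otimes\ket0\!\bra0\Bigr).
\end{equation}
After $N$ steps, the pointer has undergone $U_{\bar\phi}$ for a random angle $\bar\phi$ with mean $\phi$ and variance at most $1/(4N)$. The inequality $|e^{iu}-1-iu|\le u^2/2$ gives $|\E e^{i\bar\phi}-e^{i\phi}|\le1/(8N)$. Only the off-diagonal entries of the pointer state are affected. On every input state, the walk therefore agrees with $U_\phi$ to within $1/(8N)$ in trace norm.

If $s\delta_a\ge\tau_+$, then $\phi\ge\Delta/4$ and $\sin\phi\ge\Delta/8$. Likewise, $s\delta_a\le\tau_-$ gives $\sin\phi\le-\Delta/8$. Take $f$ from (i) with $\kappa=\Delta/8$ and $\zeta=\beta/4$, and let $d=O(\Delta^{-1}\log(1/\beta))$ be its degree. Then
\begin{equation}
\mathcal P(e^{i\phi})=e^{id\phi}\,\frac{1-f(\sin\phi)}2
\end{equation}
defines a polynomial of degree at most $2d$ that is bounded by $1$ on the unit circle. The circuit from (ii) leaves the pointer in $\ket0$ with probability at most $\beta/4$ in the first case, and at least $1-\beta/4$ in the second.

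Replace every $U_\phi$ by a walk of $N=\lceil d/\beta\rceil$ steps. By the triangle inequality and contractivity of the trace norm, the final state changes by at most $2d/(8N)\le\beta/4$. The number of queries is at most $2dN=O(d^2/\beta)$.
\end{proof}

\section{Technical Details for the Lower Bounds}
\label{app:round}

Fix a round with $T\ge1$ queries; both lemmas are trivial for $T=0$. Let $\rho_t^b$ be the input to the $t$th query under $\Lambda_b$. Thus $\rho_1^b$ does not depend on $b$, and
\begin{equation}
\rho_{t+1}^b=\mathcal C_t\bigl((\Lambda_b\otimes\mathrm{id})(\rho_t^b)\bigr)
\end{equation}
for known channels $\mathcal C_t$. We absorb any processing after the last query into the POVM $\{E_y\}$.

\subsection{One Ancilla: Proof of Lemma~\ref{lem:qubit}}

Write $\theta=3\eps\le3/10$, and let $\Tr_W$ be the trace over the working qubits. Define the qubit operators
\begin{equation}
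\sigma_t^b=\Tr_W\rho_t^b,\qquad \xi_t^b=\Tr_W(P_b\rho_t^b).
\end{equation}
For $b\ne0$, the output of the $t$th query is
\begin{equation}
2^{-n}\bigl(I\otimes\sigma_t^b+\theta P_b\otimes\xi_t^b\bigr).
\label{eq:output}
\end{equation}
Under $\Lambda_0$ it is $2^{-n}I\otimes\sigma_t^0$. For any operator $A$ on the $n+1$ qubits, orthogonality of the Pauli operators gives
\begin{equation}
\sum_a\|\Tr_W(P_aA)\|_2^2=2^n\|A\|_2^2\le2^n\|A\|_1^2 .
\label{eq:parseval}
\end{equation}

\emph{Step 1: the signal entering a query.} We claim that
\begin{equation}
x_t:=\Bigl(\sum_{b\ne0}\|\xi_t^b\|_1^2\Bigr)^{1/2}\le9\cdot2^{n/2}.
\label{eq:excitation}
\end{equation}
On a qubit, $\|\cdot\|_1\le\sqrt2\|\cdot\|_2$, so Eq.~\eqref{eq:parseval} gives $x_1\le2^{(n+1)/2}$. For later queries the input depends on $b$, and we argue by induction. Expand $\sigma_t^b=\frac12\sum_Vc_V^bV$ over $V\in\{I,X,Y,Z\}$, where $|c_V^b|\le1$. The four operators $A_V=\mathcal C_t(I\otimes V)/2^{n+1}$ are independent of $b$ and have trace norm at most $1$. Equation~\eqref{eq:output} and contractivity of the trace norm imply
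\begin{equation}
\|\xi_{t+1}^b\|_1\le\sum_V\|\Tr_W(P_bA_V)\|_1+\theta\|\xi_t^b\|_1 .
\end{equation}
Taking the Euclidean norm over $b$ and using Eq.~\eqref{eq:parseval}, we obtain $x_{t+1}\le4\sqrt2\cdot2^{n/2}+\theta x_t$. Since $4\sqrt2+9\theta<9$, Eq.~\eqref{eq:excitation} follows.

\emph{Step 2: the total sensitivity of a qubit.} Fix $O_T\in\{X,Y,Z\}$ and propagate it backwards under $\Lambda_0$. That is, for $t=T-1,\dots,1$, put
\begin{equation}
H_t=\mathcal C_t^\dagger(I\otimes O_{t+1})=\sum_aP_a\otimes H_{t,a},\quad O_t=H_{t,0}.
\end{equation}
We claim that, however long the round is,
\begin{equation}
\sum_{t<T}\sum_{b\ne0}\|H_{t,b}\|_2^2\le4 .
\label{eq:budget}
\end{equation}
The argument combines the quadratic underlying the Bhatia--Davis variance bound~\cite{BD00} with a telescoping sum, similar in spirit to the weight bound for regular branching programs~\cite{BRRY14}.

Let $l_t\le u_t$ be the two eigenvalues of $O_t$. Both $\mathcal C_t^\dagger$ and the normalized partial trace are positive and unital. Hence the spectrum of $H_t$ lies in $[l_{t+1},u_{t+1}]$, and
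\begin{equation}
-1\le l_{t+1}\le l_t\le u_t\le u_{t+1}\le1 .
\end{equation}
The quadratic $g(u)=(u_{t+1}-u)(u-l_{t+1})$ is nonnegative on the spectrum of $H_t$. Expanding in the Pauli basis gives
\begin{equation}
0\le2^{-n}\Tr g(H_t)=\Tr g(O_t)-\sum_{b\ne0}\|H_{t,b}\|_2^2 .
\end{equation}
Since $O_t$ has no eigenvalues besides $l_t$ and $u_t$,
\begin{align}
\Tr g(O_t)&=g(l_t)+g(u_t)\nonumber\\
&\le2(l_t-l_{t+1})+2(u_{t+1}-u_t).
\end{align}
The sum over $t<T$ telescopes to $2(u_T-l_T)-2(u_1-l_1)\le4$. This proves Eq.~\eqref{eq:budget}.

\emph{Step 3: the final state of the memory.} By Eq.~\eqref{eq:output},
\begin{equation}
\Tr(O_{t+1}\sigma_{t+1}^b)=\Tr(O_t\sigma_t^b)+\theta\Tr(H_{t,b}\xi_t^b).
\end{equation}
Under $\Lambda_0$ the last term is absent. As the initial states agree,
\begin{equation}
\Tr\bigl[O_T(\sigma_T^b-\sigma_T^0)\bigr]=\theta\sum_{t<T}\Tr(H_{t,b}\xi_t^b).
\end{equation}
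Sum the absolute values over $b\ne0$ and apply the Cauchy--Schwarz inequality in $(t,b)$. By Eqs.~\eqref{eq:excitation} and~\eqref{eq:budget}, the result is at most $18\theta\sqrt{2^nT}$. The trace norm of a difference of qubit states is the Euclidean distance between their Bloch vectors. Adding the three choices of $O_T$ therefore yields
\begin{equation}
\sum_{b\ne0}\|\sigma_T^b-\sigma_T^0\|_1\le54\theta\sqrt{2^nT}.
\label{eq:memory}
\end{equation}

\emph{Step 4: the measurement.} Applying the POVM to Eq.~\eqref{eq:output} gives
\begin{align}
2\TV(\pi_b,\pi_0)\le{}&\|\sigma_T^b-\sigma_T^0\|_1\nonumber\\
&+\theta2^{-n}\sum_y\|\Tr_W(P_bE_y)\|_2\,\|\xi_T^b\|_2 .
\end{align}
By the Cauchy--Schwarz inequality and Eqs.~\eqref{eq:parseval} and~\eqref{eq:excitation}, the second line summed over $b\ne0$ is at most $9\theta\sum_y\Tr E_y=18\theta\,2^n$. Together with Eq.~\eqref{eq:memory} and $\theta=3\eps$, this proves Lemma~\ref{lem:qubit}. \qed

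\subsection{General Memory: Proof of Lemma~\ref{lem:general}}

\emph{Step 1: a chain rule.} We need the order-two case of the chain rule for the geometric R\'enyi divergence, due to Fang and Fawzi~\cite{FF21}, and include its short proof. All inverses are taken on supports. For states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, define $\mathcal R(\rho,\sigma)=\Tr(\rho\sigma^{-1}\rho)$.

Let $\Phi$ and $\Phi'$ be channels with Choi operators $\Omega=\sum_{ij}\ket i\!\bra j\otimes\Phi(\ket i\!\bra j)$ and $\Omega'=\Omega+\Xi$, and suppose that $\operatorname{supp}\Omega'\subseteq\operatorname{supp}\Omega$. Then
\begin{equation}
\mathcal R(\Phi'(\rho),\Phi(\sigma))\le\bigl[1+\Tr(\Xi\Omega^{-1}\Xi)\bigr]\mathcal R(\rho,\sigma).
\label{eq:chain}
\end{equation}
Indeed, the block matrix
\begin{equation}
\begin{pmatrix}
\sigma\otimes\Omega&\rho\otimes\Omega'\\
\rho\otimes\Omega'&\rho\sigma^{-1}\rho\otimes\Omega'\Omega^{-1}\Omega'
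\end{pmatrix}
\end{equation}
is positive semidefinite. Contract the two input factors in each block with $\ket\Gamma=\sum_i\ket{ii}$. This preserves positivity and sends $\sigma\otimes\Omega$ to $\Phi(\sigma)$ and $\rho\otimes\Omega'$ to $\Phi'(\rho)$. The Schur complement criterion shows that the support condition is preserved and that the left side of Eq.~\eqref{eq:chain} is at most
\begin{equation}
\Tr\bigl[(\rho\sigma^{-1}\rho)^{\mathsf T}\Tr_{\rm out}(\Omega'\Omega^{-1}\Omega')\bigr].
\end{equation}
Since $\Tr_{\rm out}\Omega=I$ and $\Tr_{\rm out}\Xi=0$, the partial trace here equals $I+\Tr_{\rm out}(\Xi\Omega^{-1}\Xi)$. Bounding the operator norm of the positive second term by its trace proves Eq.~\eqref{eq:chain}.

\emph{Step 2: cutting a round into segments.} Put $\eta=6\eps\le3/5$. A query to $\Lambda_b$ can be implemented with a fair coin. On heads, it \emph{erases} the working qubits, replacing them by $I/2^n$. On tails, it applies $P_x$ with probability $4^{-n}(1+\eta\chi_b(x))$. We implement $\Lambda_0$ with the same coins and with uniform $x$.

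Condition on all the coins, and cut the round at every erasure, between discarding the working qubits and preparing them again. The state before the measurement is then produced by a composition of channels, which we call \emph{segments}. The first segment has a one-dimensional input, and every segment has input dimension $d_{\rm in}\le2^k$. The output dimension $d_{\rm out}$ is $2^k$, except for the last segment, where it is $2^{n+k}$.

Consider a segment containing $L$ unerased queries. Let $\Omega_{\mathbf x}$ be its Choi operator when their errors are $\mathbf x=(x_1,\dots,x_L)$. With $\E$ denoting the uniform average, its Choi operator is $\Omega=\E\,\Omega_{\mathbf x}$ under $\Lambda_0$ and $\Omega+\Xi_b$ under $\Lambda_b$, where
\begin{equation}
\Xi_b=\E[f_b(\mathbf x)\Omega_{\mathbf x}],\quad
f_b(\mathbf x)=\prod_{j=1}^L(1+\eta\chi_b(x_j))-1 .
\end{equation}
Every $\Omega_{\mathbf x}$ is supported within $\operatorname{supp}\Omega$. The functions $f_b$ with $b\ne0$ are mutually orthogonal, and each has squared norm $s_L=(1+\eta^2)^L-1$. Bessel's inequality, applied to each matrix entry of $\Omega_{\mathbf x}\Omega^{-1/2}$, gives
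\begin{align}
\sum_{b\ne0}\Tr(\Xi_b\Omega^{-1}\Xi_b)
&\le s_L\,\E\Tr(\Omega_{\mathbf x}^2\Omega^{-1})\nonumber\\
&\le s_L\,d_{\rm in}\operatorname{rank}\Omega\le s_L\,d_{\rm in}^2d_{\rm out}.
\label{eq:bessel}
\end{align}
The second inequality uses $\Omega_{\mathbf x}^2\le d_{\rm in}\Omega_{\mathbf x}$, which follows from $\Tr\Omega_{\mathbf x}=d_{\rm in}$.

\emph{Step 3: summing the segments.} Apply Eq.~\eqref{eq:chain} to each segment, and then to the measurement, for which $\Xi=0$. For classical distributions, Jensen's inequality gives $\KL\le\ln\mathcal R$. Given the coins, the relative entropy of the outcomes is thus at most the sum of $\Tr(\Xi_b\Omega^{-1}\Xi_b)$ over the segments. By joint convexity, $\KL(\pi_b\|\pi_0)$ is at most the average of this sum over the coins.

A segment ends either at one of the $T$ queries or at the measurement. For a fixed endpoint, let $L$ be the length of the segment ending there, with $L=0$ if there is none. Then $\Pr[L\ge j]\le2^{-j}$, so
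\begin{equation}
\E s_L\le\sum_{j\ge1}2^{-j}\eta^2(1+\eta^2)^{j-1}=\frac{\eta^2}{1-\eta^2}\le72\eps^2 .
\end{equation}
In Eq.~\eqref{eq:bessel}, we have $d_{\rm in}^2d_{\rm out}\le8^k$ at each of the $T$ query endpoints, and $d_{\rm in}^2d_{\rm out}\le8^k2^n$ at the measurement. Adding these contributions proves Lemma~\ref{lem:general}. \qed

\end{document}
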